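# On the Price of Linearity in Minimum-Shear Ensemble Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-shear covariance control has so far been posed for quadratic potentials, that is, for linear feedback. We compare these with all potentials whose Hessian is bounded and continuous, allowing local compression. The Gaussian target must be reached exactly, and the cost is the total shear accumulated by the worst-off particle. For an isotropic initial ensemble in $\mathbb R^n$ and any target covariance of the same determinant, the linear optimum is at most $2-2/n$ times the nonlinear one, plus $1/2$. The factor $2-2/n$ is sharp for every $n\ge2$, and linear feedback is optimal for all such targets exactly when $n=2$. For $n=3$ we find the optimal cost of every such target up to an additive constant. In the plane, and among potentials with uniformly continuous Hessian, linear feedback is optimal between any two covariances of equal determinant; there we compute the cost and count the linear minimizers.

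## I. Introduction

Linear feedback keeps a Gaussian ensemble Gaussian, and for the classical energy cost nothing is gained by looking further. It is therefore customary to pose ensemble steering as a problem about covariance matrices. Sabbagh, Eldesoukey, Abdelgalil and Georgiou did so for Brockett's *attention* [1], [2], and then for *shear*, measured by the spread of the eigenvalues of the gain [3]. They proved that a minimum-shear gain exists for a smoothed cost and that its spectrum is constant in time. Sabbagh and Georgiou went on to study the covariances reachable by such gains, motivated in part by the damage that shear does to cells and soft materials [4]. These works take the linear form of the feedback as given. Here we ask whether a non-quadratic potential can deliver the same ensemble while subjecting *every* particle to less total shear.

The answer depends on the dimension. Let the initial ensemble be isotropic, and admit all potentials with bounded continuous Hessian. In the plane none of them improves on linear feedback. In $\mathbb R^n$ with $n\ge3$, there are strongly anisotropic targets for which the shear of every particle can be cut to $n/(2n-2)$ of the linear optimum, up to an additive constant. No smaller fraction is possible (Theorem 1). The saving comes from dividing the ensemble into thin layers that take turns. Some rest while the ensemble is stretched, and the others rest while it is squeezed.

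The closest earlier results belong to quasiconformal analysis. Iwaniec [5] found that for $n\ge3$ fine layering can lower the condition number of the Jacobian of a map. Gehring and Iwaniec [6] bounded this effect from above, and the exponent $2-2/n$ occurs in their bound. The examples of Hashemi and Martin [7] lower the condition number by factors approaching $\sqrt2$. We borrow the idea of layering. What is needed here is a reduction by a *power* of the condition number, realized along a gradient flow that ends exactly at a Gaussian. For the exact arrival we use the diffusive transport of Kim and Milman [8].

In the plane we also treat anisotropic initial ensembles, assuming that the Hessian is uniformly continuous (Theorem 2). A winding-number argument, of the kind used for umbilic points, finds particles whose own gain histories solve the linear problem to any accuracy. The linear problem is then the geodesic problem on Hamilton's cigar surface [9]. Solving it settles, for $n=2$, the uniqueness question left open in [3].

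## II. Problem formulation

Let $n\ge2$, and let particles in $\mathbb R^n$ obey
$$\dot x_t=\nabla U(t,x_t),\qquad t\in[0,1].$$
We call $U$ *admissible* if $\nabla U$ and $\nabla^2U$ are continuous in $(t,x)$ and $\nabla^2U$ is bounded. The flow $\Phi_t$ then consists of orientation-preserving $C^1$ diffeomorphisms with $D\Phi_t$ and $(D\Phi_t)^{-1}$ bounded. The particle that starts at $x$ sees the symmetric gain $A^x_t=\nabla^2U(t,\Phi_t(x))$, and
$$\frac{d}{dt}D\Phi_t(x)=A_t^x\,D\Phi_t(x).\tag{1}$$

As in [3], put $f^{\rm cond}(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$. Our cost is
$$S(U):=\sup_{x\in\mathbb R^n}\int_0^1 f^{\rm cond}(A^x_t)\,dt .$$
For a quadratic potential $\frac12x^\top A_tx$, this is the spectral-spread cost of [3]. The smoothed cost used there is
$$J_\theta=\int_0^1g_\theta(A_t)^2\,dt,\qquad g_\theta(A)=\frac1\theta\log\big(\operatorname{tr}e^{\theta A}\,\operatorname{tr}e^{-\theta A}\big).$$

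We say that $U$ *steers* $\Sigma_0$ to $\Sigma_1$ if $\Phi_1$ pushes $N(0,\Sigma_0)$ forward to $N(0,\Sigma_1)$.

**Problem 1.** Let $\Sigma_0,\Sigma_1$ be positive definite with equal determinants. Compare the infimum $S_\star$ of $S$ over admissible potentials that steer $\Sigma_0$ to $\Sigma_1$ with the infimum $S_{\rm lin}$ over the quadratic ones.

**Remark 1.** The gains in [3] are traceless. For quadratic potentials this is no restriction, since the traceless part $A_t^\circ$ has the same cost and steers between the same covariances. For general potentials we do not impose $\Delta U=0$. By Liouville's theorem, that condition would force the Hessian to be independent of $x$.

**Remark 2.** The cost $S$ is unchanged by a change of time and is subadditive under concatenation. We may therefore build a control from finitely many stages on any time interval. A change of time whose derivative vanishes at the junctions makes the result admissible.

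## III. Analysis

### A. Isotropic initial ensembles

Let $\Sigma_0=I$ and $\Sigma_1=e^{2\Lambda}$. After a rotation of coordinates, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$ and $\sum\lambda_k=0$. A linear map that carries $\Sigma_0$ to $\Sigma_1$ has condition number $e^{\lambda_1-\lambda_n}$, and the constant gain $\Lambda$ produces such a map. Hence, by (1),
$$S_{\rm lin}=\lambda_1-\lambda_n .$$
Below, $C_n$ denotes a constant that depends only on $n$, and $\|\cdot\|$ is the operator norm.

**Theorem 1.** *Let $\Sigma_0=I$ and $\Sigma_1=e^{2\Lambda}$ as above.*

*(i) For every $\Lambda$,*
$$S_\star\ge\frac n{n-1}\max\Big\{\lambda_1-\frac12,\,-\lambda_n\Big\}.\tag{2}$$
*In particular, $S_\star=S_{\rm lin}$ when $n=2$, and for every $n$,*
$$S_{\rm lin}\le\Big(2-\frac2n\Big)S_\star+\frac12.\tag{3}$$

*(ii) If $\Lambda=\operatorname{diag}(g,0,\dots,0,-g)$, so that $S_{\rm lin}=2g$, then*
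$$S_\star\le\frac n{n-1}\,g+C_n .$$
*Hence the factor $2-2/n$ in (3) cannot be lowered, whatever the additive constant. For $n\ge3$ and large $g$, linear feedback is not optimal.*

*(iii) If $n=3$, then $\big|S_\star-\frac32\|\Lambda\|\big|\le C_3$ for every $\Lambda$.*

We need two lemmas. The first limits what a map preserving the standard Gaussian density $\gamma$ can do. For such a map $\Psi$,
$$j(x):=\det D\Psi(x)=\frac{\gamma(x)}{\gamma(\Psi(x))}=e^{(|\Psi(x)|^2-|x|^2)/2}.\tag{4}$$

**Lemma 1.** *Let $\Psi=(\Psi_1,\dots,\Psi_n)$ be an orientation-preserving $C^1$ diffeomorphism of $\mathbb R^n$ that preserves $\gamma$. Then*
$$\kappa_-:=\sup\, j^{1/n}\,|(D\Psi)^{-1}e_n|\ \ge1,\qquad \kappa_+:=\sup\, j^{-1/n}\,|\nabla\Psi_1|\ \ge e^{-1/2}.$$

*Proof.* Let $y(s)$ be the line through $\Psi(0)$ parallel to $e_n$, parametrized by its last coordinate, and let $x(s)=\Psi^{-1}(y(s))$. By (4),
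$$e^{-|x(s)|^2/2n}\,|x'(s)|\le\kappa_-\,e^{-|y(s)|^2/2n}\le\kappa_-\,e^{-s^2/2n}.$$
The curve $x(s)$ passes through the origin and tends to infinity at both ends. The integral of the left side is therefore at least $\int_{\mathbb R}e^{-s^2/2n}ds$, and $\kappa_-\ge1$.

The set $\{\Psi_1<0\}$ has Gaussian measure $1/2$. By the Gaussian isoperimetric inequality [10], the integral of $\gamma$ over its boundary is at least $(2\pi)^{-1/2}$. Parametrize the boundary by $x=\Psi^{-1}(0,y')$. The area element is $j^{-1}|\nabla\Psi_1|\,dy'$. Using (4) and $\gamma(x)\le\gamma(0)$, we get
$$(2\pi)^{-1/2}\le\kappa_+\int\gamma(x)^{\frac1n}\gamma(0,y')^{1-\frac1n}\,dy'\le\kappa_+(2\pi)^{-1/2}\Big(1+\frac1{n-1}\Big)^{\frac{n-1}2}.$$
The last factor is at most $e^{1/2}$. $\square$

The second lemma is the known fact that symmetric gains can produce rotations; see [11], [12].

**Lemma 2.** *Every matrix in a compact subset of $SL(n)$ is the transition matrix, over unit time, of a piecewise smooth symmetric traceless gain. The gain is bounded by a constant that depends only on the subset.*

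*Proof.* By polar decomposition and block diagonalization, it suffices to treat a planar rotation $e^{\alpha\mathsf J}$ with $0\le\alpha\le\pi$, where $\mathsf J$ is the quarter turn. Put $H=\operatorname{diag}(1,-1)$, $b=\pi+\alpha$ and $a=\sqrt{b^2-\pi^2}$. The path $e^{tb\mathsf J}e^{t(aH-b\mathsf J)}$ has the symmetric gain $a\,e^{tb\mathsf J}He^{-tb\mathsf J}$. Since $(aH-b\mathsf J)^2=-\pi^2I$, it ends at $-e^{b\mathsf J}=e^{\alpha\mathsf J}$. $\square$

We call such a stage a *move*.

The idea behind (ii) is as follows. During a stretch along $e_1$, layers normal to $e_1$ can rest while their neighbors do the stretching. This leaves the density uneven. If the layers are then turned to face an intermediate axis, the unevenness can be reversed almost for free, because $f^{\rm cond}$ ignores the intermediate eigenvalues. Once turned to face $e_n$, the layers that worked before can rest during a squeeze, which evens out the density again. There are $n-2$ intermediate axes, so $n-2$ families of layers can be reversed at the same time.

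*Proof of Theorem 1(i).* Let $U$ steer $I$ to $e^{2\Lambda}$. Then $\Psi=e^{-\Lambda}\Phi_1$ preserves $\gamma$, and $\det D\Phi_1=j$. By (1), $G=j^{-1/n}D\Phi_1(x)$ is the transition matrix of the gain $(A^x_t)^\circ$. Since $\|A^\circ\|\le\frac{n-1}nf^{\rm cond}(A)$ for symmetric $A$,
$$\log\|G^{\pm1}\|\le\frac{n-1}n\,S(U).$$
On the other hand,
$$\|G\|\ge e^{\lambda_1}j^{-1/n}|\nabla\Psi_1|,\qquad\|G^{-1}\|\ge e^{-\lambda_n}j^{1/n}|(D\Psi)^{-1}e_n| .$$
Taking suprema over $x$ and applying Lemma 1 gives (2). Adding the two bounds in (2) gives (3). For $n=2$, (2) gives $S_\star\ge-2\lambda_2=S_{\rm lin}$. $\square$

*Proof of Theorem 1(ii).* We may assume $n\ge3$. Put $d=g/(n-1)$ and $\Pi_k=e_ke_k^\top$. The index $i$ runs over $2,\dots,n-1$.

**Step 1: a linear background.** Define matrices in $SL(n)$ by
$$K_i:(x_1,x_i)\mapsto(x_1-x_i,\ x_1),\qquad K_i':(x_i,x_n)\mapsto(x_i-x_n,\ x_i),$$
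with the other coordinates fixed. We prescribe a gain $B_t$ and amplitudes $\eta_i(t)$ by the following schedule. Each stage other than a move lasts $d$. An amplitude changes at unit speed where indicated and is otherwise constant.

1. For each $i$ in turn, perform *stretch $i$*, in which $B=\Pi_1$ and $\eta_i$ goes from $0$ to $d$. Follow it by the move $K_i$.
2. In the *first exchange*, $B=\Pi_1$ and all the $\eta_i$ go from $d$ to $0$.
3. In the *second exchange*, $B=-\Pi_n$ and all the $\eta_i$ go from $0$ to $-d$.
4. For each $i$ in turn, make the move $K_i'$. Follow it by *squeeze $i$*, in which $B=-\Pi_n$ and $\eta_i$ goes from $-d$ to $0$.

Let $F_t$ be the transition matrix of $B_t$, and let $F$ be its final value, with singular values $s_1\ge\dots\ge s_n$. We claim that
$$|\log s_k-\lambda_k|\le C_n\qquad(1\le k\le n).\tag{5}$$
The matrix $F$ is a product of fixed matrices, $n-1$ factors $e^{d\Pi_1}$, and $n-1$ factors $e^{-d\Pi_n}$. In particular, $\det F=1$. We have
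$$\Pi_1K_i\Pi_1=\Pi_1,\quad K_i'e_1=e_1,\quad\Pi_n(K_i')^{-1}\Pi_n=\Pi_n,\quad K_i^{-1}e_n=e_n.$$
As $d\to\infty$, $e^{-d}e^{d\Pi_k}\to\Pi_k$ and $e^{-d\Pi_k}\to I-\Pi_k$. Hence $e^{-g}F\to\Pi_1$ and $e^{-g}F^{-1}\to\Pi_n$. Together with continuity in $d$, this proves (5) for $k=1,n$.

The product of the two largest singular values is submultiplicative, so $s_1s_2\le C_ne^g$. Thus $s_2,\dots,s_{n-1}\le C_n$. Their product $1/(s_1s_n)$ is bounded below, and (5) follows.

Next let $\nu_i(t)=F_t^{-\top}b_i$, where $b_i\neq0$ is chosen so that $\nu_i$ is parallel to $e_1$ during stretch $i$. This will be the normal of the $i$th family of layers. The move $K_i$ makes it parallel to $e_i$. The other moves and the diagonal stages preserve that direction, until $K_i'$ makes it parallel to $e_n$.

Call family $i$ *alive* from the start of stretch $i$ to the end of squeeze $i$. Then
$$\nu_i\cdot\nu_{i'}=0\quad\text{whenever family $i$ is alive, $i'\ne i$ and $\dot\eta_{i'}\ne0$.}\tag{6}$$

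**Step 2: the layers.** The layers must become finer in the tails of the Gaussian. Let $p_0:\mathbb R\to[0,1]$ be smooth, even and $1$-periodic, with $p_0=1$ where $\operatorname{dist}(z,\mathbb Z)\le0.2$ and $p_0=0$ where $\operatorname{dist}(z,\mathbb Z)\ge0.3$. Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_k\chi(\sigma-k)=1$. For $\sigma\ge0$ put
$$p(\sigma,z)=\sum_{k\ge0}\chi(\sigma-k)\,p_0(2^kz).$$
At most two consecutive terms are present. Both $p_0(z)$ and $p_0(2z)$ equal $1$ when $\operatorname{dist}(z,\mathbb Z)\le0.1$, and both vanish when $0.3\le\operatorname{dist}(z,\mathbb Z)\le0.35$. So $p(\sigma,\cdot)$ takes each of the values $0$ and $1$ on at least a tenth of $[0,1]$.

Define
$$Z(\eta,\sigma)=\int_0^1e^{\eta p(\sigma,z)}dz,\qquad m=\partial_\eta\log Z\in[0,1].$$
Since $Z\ge\frac1{10}\max(1,e^\eta)$,
$$\int_0^d(1-m)\,d\eta\le\log10,\qquad\int_{-d}^0m\,d\eta\le\log 10.\tag{7}$$

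The maps
$$\Theta(\eta,\sigma,z)=\frac1{Z(\eta,\sigma)}\int_0^ze^{\eta p(\sigma,z')}dz'$$
are odd diffeomorphisms of the $z$-line. They commute with $z\mapsto z+1$ and reduce to the identity at $\eta=0$. Define their velocity $\omega$ by $\omega(\eta,\sigma,\Theta)=\partial_\eta\Theta$. Differentiating in $z$ gives
$$\partial_z\omega\big(\eta,\sigma,\Theta(\eta,\sigma,z)\big)=p(\sigma,z)-m(\eta,\sigma).\tag{8}$$

As $\omega$ is odd and periodic in $z$, its primitive $W=\int_0^z\omega$ is periodic. From $p(\sigma+1,z)=p(\sigma,2z)$ we get $W(\eta,\sigma+1,z)=\frac14W(\eta,\sigma,2z)$. Hence, for $|\eta|\le d$ and each $k,l$,
$$\partial_\sigma^{\,l}\partial_z^{\,k}W=O\big(2^{(k-2)\sigma}\big).\tag{9}$$
The constants in $O(\cdot)$ may depend on $n$ and $d$. They do not depend on the position or on the small parameter $\varepsilon$ introduced next.

Write
$$y=F_t^{-1}x,\qquad\sigma=\sqrt{1+|y|^2},\qquad z_i=\nu_i\cdot x/\varepsilon,\qquad\delta=\varepsilon2^{-\sigma},$$
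and take
$$U(t,x)=\frac12x^\top B_tx+\varepsilon^2\sum_i\frac{\dot\eta_i}{|\nu_i|^2}\,W(\eta_i,\sigma,z_i).$$
By (9), $\nabla^3U=O(1/\delta)$ and
$$\nabla U=B_tx+\varepsilon\sum_i\dot\eta_i\,\omega(\eta_i,\sigma,z_i)\frac{\nu_i}{|\nu_i|^2}+O(\delta^2),\tag{10}$$
$$\nabla^2U=B_t+\sum_i\dot\eta_i\,\partial_z\omega(\eta_i,\sigma,z_i)\frac{\nu_i\nu_i^\top}{|\nu_i|^2}+O(\delta).\tag{11}$$
In particular, the Hessian is bounded.

**Step 3: the shear of a particle.** Fix a particle. By (9) and (10), $\dot y=O(\delta)$. For small $\varepsilon$, the quantity $\delta$ therefore changes by at most a factor $2$ along the trajectory, and $\sigma$ stays within $O(\delta)$ of its initial value $\sigma_0$.

While family $i$ is alive, (6), (9) and (10) give
$$\dot z_i=\dot\eta_i\,\omega(\eta_i,\sigma_0,z_i)+O(\delta2^{-\sigma_0}).$$
Let $z_i^0$ be the value of $z_i$ at the start of stretch $i$. Since $|\partial_z\omega|\le1$, Grönwall's inequality yields
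$$z_i=\Theta(\eta_i,\sigma_0,z_i^0)+O(\delta2^{-\sigma_0}).$$
Attach to the particle the *labels* $p_i=p(\sigma_0,z_i^0)\in[0,1]$. By (8), (9) and (11), its gain is
$$A_t^x=B_t+\sum_i\dot\eta_i\,\big(p_i-m(\eta_i,\sigma_0)\big)\frac{\nu_i\nu_i^\top}{|\nu_i|^2}+O(\delta).\tag{12}$$

In (12), replace $m$ by $1$ when $\eta_i>0$ and by $0$ when $\eta_i<0$, and drop the remainder. The function $f^{\rm cond}$ is $2$-Lipschitz, and each $\eta_i$ traverses $[0,d]$ and $[-d,0]$ twice. By (7), the total shear thus changes by at most $8(n-2)\log10+O(\varepsilon)$. The simplified gains are as follows.

| Stage | Gain | $f^{\rm cond}$ |
|---|---|---|
| stretch $i$ | $p_i\Pi_1$ | $p_i$ |
| first exchange | $\operatorname{diag}(1,\,1-p_2,\dots,1-p_{n-1},\,0)$ | $1$ |
| second exchange | $\operatorname{diag}(0,\,-p_2,\dots,-p_{n-1},\,-1)$ | $1$ |
| squeeze $i$ | $-(1-p_i)\Pi_n$ | $1-p_i$ |

The moves cost at most $C_n$. Whatever its labels, the particle therefore accumulates at most
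$$d\sum_ip_i+2d+d\sum_i(1-p_i)+C_n+O(\varepsilon)=nd+C_n+O(\varepsilon).\tag{13}$$

**Step 4: exact arrival.** Write the flow map at the end of the schedule as $F\circ Y$. Then $Y(x)-x=O(\delta)$. The bounds on $\nabla^2U$ and $\nabla^3U$ give $(DY)^{\pm1}=O(1)$ and $D^2Y=O(1/\delta)$. Each $\eta_i$ returns to its starting value, so the trace of (12) gives
$$\log\det DY=\sum_i\oint\big(p_i-m(\eta_i,\sigma_0)\big)\,d\eta_i+O(\delta)=O(\delta).$$

Let $\gamma_\Gamma$ be the density of $N(0,\Gamma)$, where $\Gamma=FF^\top$. The ensemble now has density $h\gamma_\Gamma$, with
$$\log h(FY(x))=\tfrac12\big(|Y(x)|^2-|x|^2\big)-\log\det DY(x).$$
Thus $h-1=O(\sigma\delta)$ and $\nabla h=O(1/\delta)$. In particular $h-1=O(\varepsilon)$. At two points a distance $\ell\le1$ apart, the values of $h$ differ by at most a constant times
$$\min(\sigma\delta,\ \ell/\delta)\le\sigma^{3/4}\delta^{1/2}\ell^{1/4}.$$
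Since $\sigma^{3/4}2^{-\sigma/2}$ is bounded, the Hölder norm satisfies
$$\|h-1\|_{C^{1/4}(\mathbb R^n)}=O(\sqrt\varepsilon).\tag{14}$$

Following [8], we remove this discrepancy by the Ornstein–Uhlenbeck flow. With $\xi\sim N(0,I)$, let
$$h_r(x)=\mathbb E\,h\Big(e^{-r\Gamma^{-1}}x+\big(\Gamma-\Gamma e^{-2r\Gamma^{-1}}\big)^{1/2}\xi\Big),\qquad r\ge0.$$
Then $\partial_r(h_r\gamma_\Gamma)=\operatorname{div}(h_r\gamma_\Gamma\nabla\log h_r)$, and $h_r\to1$ as $r\to\infty$. So the potential $-\log h_r$ carries $h\gamma_\Gamma$ to $\gamma_\Gamma$.

Differentiate the Gaussian kernel, subtract the value of $h$ at its center, and use (14). For some $c>0$ and $k=1,2$, this gives
$$\nabla^kh_r=O\big(\sqrt\varepsilon\;r^{1/8-k/2}e^{-cr}\big),\qquad\text{and hence}\qquad\nabla^2\log h_r=O\big(\sqrt\varepsilon\;r^{-7/8}e^{-cr}\big).$$
Under the change of time $r=t^9/(1-t)$, the velocity and the gain tend to zero uniformly at both ends of $[0,1]$. We obtain an admissible stage with gain $O(\sqrt\varepsilon)$ that ends exactly at $N(0,\Gamma)$.

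Finally, write $\Gamma=Q\operatorname{diag}(s_k^2)Q^\top$ with $Q\in SO(n)$. By (5), the matrix $e^\Lambda\operatorname{diag}(1/s_k)Q^\top$ lies in a compact subset of $SL(n)$ that does not depend on $d$. This last move takes $\Gamma$ to $e^{2\Lambda}$ at a cost of at most $C_n$. Choosing $\varepsilon$ small in terms of $d$ and using (13), we get
$$S_\star\le nd+C_n=\frac n{n-1}\,g+C_n.\qquad\square$$

*Proof of Theorem 1(iii).* The lower bound is (2). Let $g\le g'$ be the gaps $\lambda_1-\lambda_2$ and $\lambda_2-\lambda_3$, in increasing order. Use (ii) to reach $\exp(2\operatorname{diag}(g,0,-g))$. Then apply the constant gain $\Lambda-\operatorname{diag}(g,0,-g)$, whose spread is $g'-g$. The total cost is at most $g'+\frac12g+C_3$, and $g'+\frac12g=\frac32\max(\lambda_1,-\lambda_3)$. $\square$

**Remark 3.** The same control also improves on the minimizers of $J_\theta$ in [3]. Its duration is at most $2g+C_n$. Along any particle, $f^{\rm cond}$ exceeds the tabulated value (taken as zero outside the four kinds of stage) by an error whose supremum and integral are at most $C_n$. The tabulated values lie in $[0,1]$, so $\int(f^{\rm cond})^2\le nd+C_n$. Rescale time to $[0,1]$ at speed at most $2g+C_n+1$, and use $g_\theta\le f^{\rm cond}+2\theta^{-1}\log n$. For fixed $\theta$ and $g\to\infty$,
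$$\sup_x\int_0^1g_\theta(A_t^x)^2dt\le\Big(\frac n{2n-2}+o(1)\Big)\,4g^2 .$$
Every linear protocol has $J_\theta\ge4g^2$.

### B. Arbitrary covariances in the plane

Let $n=2$, and normalize $\det\Sigma_0=\det\Sigma_1=1$. Let $e^{\pm r_k}$, with $r_k\ge0$, be the eigenvalues of $\Sigma_k$. Let $\alpha\in[0,\pi/2]$ be the angle between the major axes, chosen arbitrarily if $r_0r_1=0$. Define $D(\beta)\ge0$ and $\ell_\star\ge0$ by
$$\cosh D(\beta)=\cosh r_0\cosh r_1+\sinh r_0\sinh r_1\cos\beta,$$
$$\ell_\star(\Sigma_0,\Sigma_1)^2=\min_{\beta\in\mathbb R}\big\{D(\beta)^2+(\beta-\beta_0)^2\big\},\qquad\beta_0=\pi-2\alpha.\tag{15}$$

**Theorem 2.** *Let $n=2$.*

*(i) $S_{\rm lin}=\ell_\star$. The traceless linear gains that minimize $J_\theta$ do not depend on $\theta$, and they attain $S_{\rm lin}$. There are exactly two of them if*
$$r_0r_1>0,\qquad\alpha=\pi/2,\qquad r_0+r_1>\coth r_0+\coth r_1,$$
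*and exactly one otherwise.*

*(ii) Suppose that an admissible $U$ steers $\Sigma_0$ to $\Sigma_1$, and that $\nabla^2U$ is uniformly continuous in $x$, uniformly in $t$. Then $S(U)\ge S_{\rm lin}$.*

Condition numbers no longer suffice for (ii), because a gradient flow must also pay for rotation. We use the following lemma instead, identifying $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.** *Let $\Psi$ be an orientation-preserving $C^1$ diffeomorphism of the plane that preserves $\gamma$. Suppose that $(D\Psi)^{\pm1}$ are bounded and $D\Psi$ is uniformly continuous. Then $\inf|\bar\partial\Psi|=0$.*

*Proof.* By (4), $|\Psi(x)|-|x|\to0$ at infinity. The gradient of this function is uniformly continuous near infinity, so it also tends to zero. Since $\Psi$ winds once around large circles, for large $|x|$ we can write $\Psi(x)=x\,e^{v(x)+\mathrm iw(x)}$ with $v,w$ real and single-valued. Then
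$$\nabla v=o(1/|x|),\qquad\nabla w=O(1/|x|),\qquad2\bar\partial\Psi=\Psi\cdot(\nabla v+\mathrm i\nabla w).\tag{16}$$

Suppose that $\inf|\bar\partial\Psi|>0$. Then for some $c>0$ and $R>|\Psi^{-1}(0)|$, we have $|\nabla w|\ge c/|x|>|\nabla v|$ on $\{|x|\ge R\}$.

Follow $\dot x=|x|\nabla w/|\nabla w|$ for a time $T$ from a point with $|x|=Re^T$. The curve stays in $\{|x|\ge R\}$, and $w$ rises along it by at least $cT$. So $w$ is unbounded. Its oscillation on circles about the origin is bounded, by (16). There are thus two such circles on which the ranges of $w$ are disjoint.

Between these circles, a level set of an intermediate value contains a $C^1$ Jordan curve. This curve surrounds the inner circle, since otherwise $w$ would have a critical point inside it. Along the curve, $\Psi$ winds once about zero. So does the tangent field $\mathrm i\nabla w$, and hence so does $\nabla v+\mathrm i\nabla w$. By (16), $\bar\partial\Psi$ winds twice, so it vanishes somewhere inside the curve. This is a contradiction. $\square$

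*Proof of Theorem 2.* (i) In an eigenbasis of $\Sigma_t$, write
$$\Sigma_t=\begin{pmatrix}e^r&0\\0&e^{-r}\end{pmatrix},\qquad A_t=\frac12\begin{pmatrix}a&b\\b&-a\end{pmatrix},\qquad f^{\rm cond}(A_t)^2=a^2+b^2 .$$
If $\phi/2$ is the inclination of the major axis, then $\dot\Sigma=A\Sigma+\Sigma A$ gives $a=\dot r$ and $b=\dot\phi\tanh r$. Thus shear is length in the cigar metric $dr^2+\tanh^2r\,d\phi^2$. We compute its distance by Cheeger's device of adding a rotation variable [13].

Let $R_\psi$ be the rotation by $\psi/2$. For a path $\psi_t$ with $\psi_0=0$, put $P_t=R_{\psi_t}^\top\Sigma_tR_{\psi_t}$. The positive matrices of determinant one, with the metric $\frac12\operatorname{tr}\big((P^{-1}\dot P)^2\big)$, form the hyperbolic plane $\mathbb H^2$. We compute
$$\tfrac12\operatorname{tr}\big((P^{-1}\dot P)^2\big)+\dot\psi^2=a^2+(b\cosh r-\dot\psi\sinh r)^2+\dot\psi^2=a^2+b^2+(\dot\psi\cosh r-b\sinh r)^2 .$$
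Hence the speed of $(P_t,\psi_t)$ in $\mathbb H^2\times\mathbb R$ is at least $f^{\rm cond}(A_t)$, with equality for exactly one choice of the path $\psi_t$.

It follows that $S_{\rm lin}$ is the distance from $(\Sigma_0,0)$ to the curve $\psi\mapsto(R_\psi^\top\Sigma_1R_\psi,\psi)$. By the hyperbolic law of cosines, with $\beta=\beta_0+\psi$, this distance is (15). Geodesics between two points of $\mathbb H^2\times\mathbb R$ are unique. So the shortest covariance paths of constant speed correspond one-to-one to the minimizers in (15).

In the plane, $g_\theta=\frac2\theta\log\big(2\cosh(\theta f^{\rm cond}/2)\big)$, whose square is increasing and strictly convex in $f^{\rm cond}$. By Jensen's inequality, these same paths are the minimizers of $J_\theta$.

It remains to count them. We do this directly; compare Tanaka's description of cut loci on surfaces of revolution [14]. If $r_0r_1=0$, then $D$ is constant and the minimizer is unique. Otherwise $D$ is even and attains its minimum at $\pm\pi$. So all minimizers lie in $[-\pi,\pi]$, and they lie in $[0,\pi]$ if $\beta_0>0$. Half the derivative of the objective in (15) is
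$$\beta\big(1-q(\beta)\big)-\beta_0,\qquad q(\beta)=\sinh r_0\sinh r_1\,\frac{\sin\beta}\beta\,\frac D{\sinh D}.$$
Using $1/\beta-\cot\beta>\beta/3$ and $\coth D-1/D\le D/3$, we find on $(0,\pi)$ that
$$(\log q)'=\cot\beta-\frac1\beta+\beta q\,\frac{\coth D-1/D}D<\frac\beta3\,(q-1).$$
So once $q\le1$, it decreases strictly from then on, down to $q(\pi)=0$. Consequently there is $\beta_*\in[0,\pi)$ such that $\beta(1-q)$ is negative on $(0,\beta_*)$ and increases strictly from $0$ to $\pi$ on $[\beta_*,\pi]$.

For $\beta_0>0$ the minimizer is therefore unique. For $\beta_0=0$ the minimizers are $\pm\beta_*$, and they are distinct exactly when
$$q(0)=\frac{r_0+r_1}{\coth r_0+\coth r_1}>1.$$

(ii) By (1) and Grönwall's inequality, $\Psi=\Sigma_1^{-1/2}\circ\Phi_1\circ\Sigma_0^{1/2}$ satisfies the hypotheses of Lemma 3. Put $G_x=D\Phi_1(x)/\sqrt{\det D\Phi_1(x)}$. The lemma provides points $x_k$ at which $\Sigma_1^{-1/2}G_{x_k}\Sigma_0^{1/2}$ approaches the set of rotations. That is, $G_{x_k}\Sigma_0G_{x_k}^\top\to\Sigma_1$.

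Used as a linear gain, the history $(A_t^{x_k})^\circ$ steers $\Sigma_0$ to $G_{x_k}\Sigma_0G_{x_k}^\top$. By (i) and the continuity of $\ell_\star$,
$$S(U)\ge\ell_\star\big(\Sigma_0,\,G_{x_k}\Sigma_0G_{x_k}^\top\big)\longrightarrow\ell_\star(\Sigma_0,\Sigma_1).\qquad\square$$

**Remark 4.** Three questions remain open for $n\ge3$. We do not know whether a bound like (3) holds for anisotropic $\Sigma_0$. Our layers become arbitrarily fine at infinity, and we do not know whether a saving is possible with a uniformly continuous Hessian. Finally, the saving relies on different particles resting at different times, so it says nothing about the larger cost $\int_0^1\sup_xf^{\rm cond}(A_t^x)\,dt$. The lower bounds in Theorems 1 and 2 do apply to that cost.

## IV. Examples

Let $n=3$ and $a=e^d$. Multiplying the transition matrices of the tabulated gains and the two moves, for a particle with label $p$, gives
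$$G(u,v)=\begin{pmatrix}u&-a&0\\v&0&-1/a\\1&0&0\end{pmatrix},\qquad u=a^{1+p},\quad v=a^{1-p}.$$
These matrices have determinant one and differ only in the first column, so they fit together in layers normal to $e_1$. For $a\le u\le a^2$ and $1\le v\le a$, the condition number of $G(u,v)$ is of order $auv$. Every particle lies on the hyperbola $uv=a^2$ and sees a condition number of order $a^3$. The ensemble follows the average, for which $u\asymp a^2$ and $v\asymp a$, so its condition number is of order $a^4$. This is the factor $4/3$ of Theorem 1.

In the plane, consider turning an ellipse of axis ratio $e^r$ through a right angle. The constant gain $\operatorname{diag}(-r,r)$ passes through the circle and costs $2r$. By Theorem 2 it is the unique linear minimizer of $J_\theta$ as long as $r\tanh r\le1$, that is, up to an axis ratio of about $3.32$. Beyond that ratio there are two minimizers, which turn the ellipse in opposite senses, and their shear is at most $\pi$ however thin the ellipse is. In both regimes, no potential with a bounded, uniformly continuous Hessian does better.
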